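# High-temperature χ²-thermalization of extensive subsystems implies deep thermalization in most product bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilming and Roth showed that a pure state with a small, almost maximally mixed subsystem induces a state design there when the rest is measured in a Haar-random, hence highly entangled, basis. We prove an implication of this kind for single-qubit measurements and at finite temperature. Consider a local qubit Hamiltonian above a constant temperature, and an equilibrium state whose χ²-divergence from the Gibbs state is sublinear in the system size. Suppose a pure state agrees with it, in χ²-distance, on subsystems made of a fixed region $A$ and 45% of the other qubits. Then, for most product bases, every fixed moment of the post-measurement ensemble on $A$ approaches that of the generalized Scrooge ensemble. The state need not be random. In fact it suffices that the measurement statistics involving slightly more than a quarter of the qubits are thermal in a mean-square sense, and the fraction $1/4$ is sharp. With a larger fraction, still below $1/2$, and at high enough temperature, this extends to the computational basis with an arbitrarily small fixed amount of random misalignment. The χ²-distance cannot be replaced by the trace distance.

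---

A pure state $|\Psi\rangle$ of a large many-body system can look thermal on its subsystems. A finer picture of a small subsystem $A$ appears when its complement $B$ is measured in a basis $\{|z\rangle\}$. The outcome $z$ has probability $p_z=\|\langle z|\Psi\rangle\|^2$ and leaves $A$ in the state $|\psi_z\rangle=\langle z|\Psi\rangle/\sqrt{p_z}$. The resulting ensemble is described by its moment operators
$$M^{(k)}_\Psi=\sum_z p_z\,|\psi_z\rangle\langle\psi_z|^{\otimes k}.$$

In chaotic systems these moments are found to be universal, a phenomenon called *deep thermalization*. At infinite temperature they approach those of the Haar measure, so that the ensemble is an approximate state $k$-design [1–3]. For a general equilibrium state $\omega$ on $AB$, the predicted limit is the *generalized Scrooge ensemble* [4–6]. Put $\omega_z=\langle z|\omega|z\rangle$ and let $g$ be a standard complex Gaussian vector on $A$. Its moments are
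$$M^{(k)}_{\rm Scr}=\sum_z \mathbb E_g\,\frac{(\omega_z^{1/2}gg^\dagger\omega_z^{1/2})^{\otimes k}}{|\omega_z^{1/2}g|^{2k-2}} .$$
They are the Haar moments when $\omega$ is maximally mixed.

Wilming and Roth [7] showed that designs can be deduced from ordinary thermalization, for *every* state, if the basis is Haar-random on all of $B$. They left product measurements and finite temperature open. A recent review asks in general under which conditions thermalization implies deep thermalization [8]. In this work we give such a condition for product measurements at high temperature.

Let $A$ consist of a fixed number of qubits, with dimension $d$, and let $B$ consist of $N$ qubits. Let $H=\sum_XH_X$, where each term acts on at most $\ell$ qubits and $\sum_{X\ni i}\|H_X\|\le1$ for each qubit $i$. Let $\gamma\propto e^{-\beta H}$ be the Gibbs state. We allow any density matrix $\omega$ as the equilibrium state and put
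$$\Lambda=\mathrm{Tr}[\omega^2\gamma^{-1}]\ge1 .$$
Our bounds are useful when $\Lambda=o(N)$. The Gibbs state has $\Lambda=1$. For a microcanonical window of unit width, $\Lambda$ is at most $e^{|\beta|}$ divided by the Gibbs weight of the window, a weight that is typically of order $N^{-1/2}$.

Write $\Psi=|\Psi\rangle\langle\Psi|$. For $S\subseteq B$ we quantify thermalization by the χ²-type distance
$$\delta_S=\sup\big\{|\mathrm{Tr}[(\Psi-\omega)O]|:\ O=O^\dagger\text{ acts on }A\cup S,\ \mathrm{Tr}[\gamma O^2]\le1\big\}.$$
Each observable is thus compared with its thermal root mean square, where the trace distance $D$ would use its operator norm. If $\omega=\gamma$ is maximally mixed, then $\delta_S^2=2^{|A|+|S|}\mathrm{Tr}[\Psi_{A\cup S}^2]-1$.

**Theorem 1.** *There are $\beta_0=\beta_0(\ell)>0$ and $C=C(d)$ such that the following holds for $|\beta|\le\beta_0$, every pure state $\Psi$, every $\omega$ and every $k$. Let $\delta^2$ be the average of $\delta_S^2$ over all $S\subseteq B$ of size $\lceil0.45N\rceil$. Measure each qubit of $B$ along an independent, uniformly random axis. Then*
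$$\mathbb E_{\rm axes}\,D\big(M^{(k)}_\Psi,M^{(k)}_{\rm Scr}\big)\le Ck^{3d}\big(\delta+(\Lambda/N)^{1/4}\big).$$

The average stands outside the distance, so by Markov's inequality the conclusion holds for most individual product bases. One hypothesis on reduced density matrices of less than half the system controls all $k$. No rate is required of $\delta\to0$. For an energy eigenstate, this hypothesis is a χ² form of subsystem eigenstate thermalization [9], for subsystems that need not be contiguous. We do not prove that eigenstates satisfy it.

The closest earlier results need randomness of a global kind. For an arbitrary state, the Scrooge ensemble is known to arise from Haar-random bases [5] and from bases drawn from a unitary $2k$-design [10]. For product bases, the state is drawn from a Haar or Scrooge ensemble, or from a design whose order grows with $k$ [2, 5, 10], or is invariant under random unitaries on the eigenspaces of a product state [11]. Alternatively it is sampled at a random late time, under non-resonance conditions of growing order [6, 10]. Several of these results have much smaller errors than ours, but they do not address a given state measured in a product basis.

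*Nearly fixed measurement bases and time-evolution.* Theorem 1 follows from a more general statement. Let the axes be drawn independently from a smooth, strictly positive, even density $\nu$ on the sphere, taken relative to the normalized area $dn$. An example is $\nu\propto\exp[(n^z/\vartheta)^2]$, which for small $\vartheta$ describes the computational basis misaligned by angles of order $\vartheta$. Let $c$ be the largest eigenvalue of $\Sigma=\int nn^T\nu\,dn$, and put
$$\alpha_*=\frac c{1+c}\in\Big[\frac14,\frac12\Big).$$
Uniform axes give $\alpha_*=1/4$.

The *record* $n=(n_i)_{i\in B}$ lists the axes multiplied by the outcomes $\pm1$. Define
$$\Pi(n)=\bigotimes_{i\in B}(1+n_i\cdot\sigma_i),\quad q=\mathrm{Tr}[\gamma\Pi],\quad h=\frac{\mathrm{Tr}_B[\Psi\Pi]}q,\quad s=\frac{\mathrm{Tr}_B[\omega\Pi]}q .$$
In the Gibbs state the record has the law $q\,\nu^{\otimes N}$. We write $\mathbb E$ for this expectation and $\|\cdot\|_q$ for its $L^2$ norm. A function of the record has *degree* at most $w$ if it is a sum of functions of at most $w$ sites each. Set
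$$\hat\delta_\alpha=\sup\big\{\|\mathbb E[F(h-s)]\|:\ F\text{ real of degree at most }\alpha N,\ \|F\|_q\le1\big\}.$$
This is a low-degree likelihood norm in the sense of [12]. It depends on $\Psi$ only through the reduced states on $A\cup S$ with $|S|\le\alpha N$.

**Theorem 2.** *Let $\alpha_*<\alpha<1$. There are $\beta_0=\beta_0(\ell,\nu,\alpha)>0$ and $C=C(d,\nu,\alpha)$ such that for $|\beta|\le\beta_0$, every pure state $\Psi$, every $\omega$ and every $k$,*
$$\mathbb E_{\rm axes}\,D\big(M^{(k)}_\Psi,M^{(k)}_{\rm Scr}\big)\le Ck^{3d}\big(\hat\delta_\alpha+(\Lambda/N)^{1/4}\big).\tag{1}$$

Because $\alpha_*<1/2$, ordinary equilibration can supply the hypothesis.

**Corollary 3.** *There are $\beta_0=\beta_0(\ell,\nu)>0$ and $C=C(d,\nu)$ such that the following holds for $|\beta|\le\beta_0$. Let $H$ have non-degenerate energy gaps, let $\Psi(t)$ be a pure state evolving under $H$, and let $\omega$ be its infinite-time average. Then the infinite-time average of the left side of (1) is at most $Ck^{3d}(\Lambda/N)^{1/4}$.*

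No higher non-resonance condition enters. Here $\Lambda=o(N)$ is an assumption on the energy distribution of the initial state.

Thermal states can fail to thermalize deeply in particular bases [8]. The following examples fail in all product bases at once, and show the limits of our theorems.

**Proposition 4.** *Let $A$ be one qubit, $H=0$ and $\omega=\gamma$. In each of the following cases there is a sequence of states, with $N\to\infty$, whose moment $M^{(2)}_\Psi$ stays a constant distance from the Haar moment in every product basis.*

*(a) For any given $\alpha<1/4$ and uniform axes, the states can have $\hat\delta_\alpha\to0$.*

*(b) For any given $\theta<1/2$, the states can have $\max_{|S|\le\theta N}D(\Psi_{A\cup S},\omega_{A\cup S})\to0$.*

*Underlying intuition.* Take uniform axes and let $\omega=\gamma$ be maximally mixed. Then $h=vv^\dagger$, where $v$ is a rescaled, unnormalized post-measurement vector. Let the axes perform Brownian motions. Two facts combine.

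i) The vector $v$ diffuses with a linear restoring force. Its diffusion matrix $\tau$ is the average of $h$ over the $N$ records that differ from $n$ by one flipped outcome. If $\tau$ is almost constant, this is almost an Ornstein–Uhlenbeck process, and $v$ is almost Gaussian.

ii) Expand $h$ in Pauli strings, and assign to weight $w$ the number $y=4w/N-1$. Because $\Psi$ is pure, the low odd moments of $y$ in this expansion almost vanish. The expansion is thus roughly mirror-symmetric about $w=N/4$.

Thermalization up to weight $\alpha N>N/4$ leaves only $y=-1$ at or below the mirror. By symmetry, only $y=+1$ remains above it. Passing from $h$ to $\tau$ multiplies by $(1-y)/2$, which keeps the first part and erases the second. Hence $\tau\approx s$.

Fact i) is Stein's method for eigenfunctions, as in [13, 14]. Fact ii) comes from the even number of singlets in two copies of a pure state, familiar from quantum weight enumerators [15]. At finite temperature the record is correlated and the limiting covariance depends on it, so both facts have to be rebuilt. We state the three steps here and prove them in the appendices.

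*From subsystems to statistics.* The first step uses Wick products to compare the two notions of thermalization with no loss in $N$.

**Lemma 5 (Comparison).** *For uniform axes and $|\beta|\le\beta_0(\ell)$, we have $\hat\delta_{0.26}\le\delta$.*

*The diffusion matrix at finite temperature.* From now on $C$ denotes constants depending only on $d,\nu,\alpha$. In Lemmas 6 and 7 we assume that $|\beta|\le\beta_0(\ell,\nu,\alpha)$ and
$$N\ge C,\qquad\Lambda\le N,\qquad\hat\delta_\alpha\le1.\tag{2}$$
Since $q$ is affine in $n_i$, we can write $q=q|_{n_i=0}\,(1+b_i\cdot n_i)$, where $b_i$ depends on the other sites. Let $\nabla_i$ and $\Delta_i$ be the gradient and Laplacian on the $i$-th unit sphere. Put
$$w_i=\frac1{\nu(n_i)(1+b_i\cdot n_i)},\qquad K_i=1+\Delta_i\log(1+b_i\cdot n_i),$$
$$L=\frac1N\sum_iw_i\Delta_i,\qquad\kappa=\frac1N\sum_iw_iK_i,\qquad\tau=(L+\kappa)h .$$
The conditional law of $n_i$ given the other sites is $dn_i/w_i$. The speeds $w_i$ therefore make $L$ reversible for the thermal record without any drift term.

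**Lemma 6 (The diffusion matrix thermalizes).** *We have $\|h\|_q\le C\sqrt\Lambda$ and*
$$\mathbb E\|\tau-s\|\le C\big(\hat\delta_\alpha+\sqrt{\Lambda/N}\big).$$

**Lemma 7 (Gaussian amplitudes).** *If $\|h\|_q\le C\sqrt\Lambda$, then*
$$\mathbb E_{\rm axes}\,D\big(M^{(k)}_\Psi,M^{(k)}_{\rm Scr}\big)\le Ck^{3d}\big(\mathbb E\|\tau-s\|+(\Lambda/N)^{1/4}\big).$$

*Proof of Theorems 1 and 2.* If (2) fails, then (1) follows from $D\le1$. Otherwise, insert Lemma 6 into Lemma 7. This proves Theorem 2. Taking uniform axes and $\alpha=0.26$, and applying Lemma 5, gives Theorem 1. ∎

*Conclusions.* At high temperature and for most product bases, deep thermalization of a fixed region follows from χ²-thermalization of extensive subsystems to an equilibrium state with $\Lambda=o(N)$. The implication holds state by state, so it applies to eigenstates and at finite times whenever its hypothesis does. Several questions remain. What is the smallest fraction that can replace $0.45$ in Theorem 1? Does exponentially precise thermalization give an exponentially small error, so that $A$ may be extensive? Does the implication persist down to the first thermal phase transition?

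## Appendix A: Auxiliary Lemmas

Below, $m$ runs over nonconstant monomials in the components $n_i^a$, and $m\ni i$ means that $m$ involves site $i$. For a Pauli string $P$ on $B$, of weight $|P|$, the monomial $n^P$ is defined by $\Pi(n)=\sum_Pn^PP$. The first lemma is a standard high-temperature expansion; compare [16].

**Lemma 8 (Cluster expansion).** *For $0<\varepsilon\le1/2$ and $|\beta|\le\beta_0(\ell,\varepsilon)$, we have $u:=\log q=\sum_mu_m\,m$ with*
$$\sum_{m\ni i}4^{\deg m}|u_m|\le\varepsilon\quad\text{for all }i.\tag{A1}$$

*Proof.* Give power series the submultiplicative norm $\|\cdot\|_*$ that sums absolute coefficients with weights $4^{\deg}$. Let $\mathrm{tr}$ be the normalized trace. Expanding $e^{-\beta H}$ and grouping terms into connected components gives
$$\mathrm{tr}[e^{-\beta H}\Pi]=\sum_{\{\Gamma\}\text{ disjoint}}\ \prod_\Gamma a_\Gamma,\qquad a_\Gamma=\sum_{j\ge1}\frac{(-\beta)^j}{j!}\sum\mathrm{tr}[H_{X_1}\cdots H_{X_j}\Pi_{\Gamma\cap B}].$$
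The inner sum is over connected sequences with union $\Gamma$. The Pauli expansion of $\Pi_{\Gamma\cap B}$ costs at most $13^{|\Gamma|}$ in the norm. Choose a term containing $i$ and a labelled spanning tree, and use $j^{j-1}/j!\le e^j$. This gives
$$\sum_{\Gamma\ni i}e^{|\Gamma|}\|a_\Gamma\|_*\le\sum_{j\ge1}\big(e\ell|\beta|(13e)^\ell\big)^j\le\varepsilon$$
for small $\beta$.

The Kotecký–Preiss criterion [17] says the following. If weights $\bar a_\Gamma\ge0$ satisfy $\sum_{\Gamma\ni i}e^{|\Gamma|}\bar a_\Gamma\le\varepsilon\le1$ for all $i$, then the Mayer series for the logarithm of the sum over disjoint families converges absolutely. Moreover, its terms whose sets cover $i$ have total absolute value at most $\varepsilon$. Apply this with $\bar a_\Gamma=\|a_\Gamma\|_*$. The nonconstant part of the logarithm is $u$. ∎

Put $J_{ij}=\sum_{m\ni i,j}(\deg m)^2|u_m|$. By (A1), the following hold when all $n_i$ lie in the unit ball.

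- We have $\sum_jJ_{ij}\le\varepsilon$, $|u|\le\varepsilon N$ and $|b_i|\le\varepsilon$.
- The first derivatives of $u$, and the operator norm of its Hessian, are at most $\varepsilon$.
- Changing $n_j$ changes $b_i$ by at most $2J_{ij}$, and $|\nabla_jb_i|\le J_{ij}$.

Our constants $C$ are uniform in $\varepsilon\le1/2$. We write $\mathbb E_i$ for the conditional expectation over $n_i$. Its density $1/w_i$ is bounded above and below, so the $L^1$ and $L^2$ Poincaré inequalities of the sphere apply to it.

The entries of a $d\times d$ matrix are linear combinations of finitely many values $\langle\xi|\cdot|\xi\rangle$, for fixed unit vectors $\xi$. It therefore suffices to prove matrix estimates for these scalar values.

**Lemma 9 (Slowly varying functions).**

*(a) $\|s\|_q^2+\|\nabla s\|_q^2\le C\Lambda$.*

*(b) Let $\varphi_i$ be a fixed smooth real function of $(n_i,b_i)$ with $\mathbb E_i\varphi_i=0$, and let $\varphi=\frac1N\sum_i\varphi_i$. For smooth real $F$,*
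$$\|\varphi F\|_q\le CN^{-1/2}(\|F\|_q+\|\nabla F\|_q).$$
*In particular $\|\kappa-1\|_q\le CN^{-1/2}$.*

*(c) For $t\in\mathbb R^{3N}$, we have $\mathbb E(t\cdot n-\mathbb E\,t\cdot n)^4\le C|t|^4$.*

*Proof.* (a) Write $\Pi(n)=2^N|n\rangle\langle n|$ and consider the scalar $s=\langle\xi n|\omega|\xi n\rangle/\langle n|\gamma_B|n\rangle$. The function $f=2^N\langle\xi n|\omega\gamma^{-1}\omega|\xi n\rangle$ has $\int f\,\nu^{\otimes N}\le\Lambda$. Cauchy–Schwarz gives $qs^2\le f$.

Next consider the curve $|n(t)\rangle=\bigotimes_i(|n_i\rangle+ta_i|n_i^\perp\rangle)$, whose Bloch vectors have total speed $2|a|$ at $t=0$. Let $|n'\rangle$ be its derivative, minus the multiple of $|n\rangle$ that makes $\langle n|\gamma_B|n'\rangle=0$. At $t=0$,
$$\frac{ds}{dt}=\frac{2\,\mathrm{Re}\langle\xi n|\omega|\xi n'\rangle}{\langle n|\gamma_B|n\rangle},\qquad\frac{\langle n'|\gamma_B|n'\rangle}{\langle n|\gamma_B|n\rangle}=\partial_t\partial_{\bar t}\log\langle n(t)|\gamma_B|n(t)\rangle .$$
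The last expression equals $|a|^2+\partial_t\partial_{\bar t}u\le C|a|^2$. Also,
$$|\langle\xi n|\omega|\xi n'\rangle|^2\le2^{-N}f\,\langle n'|\gamma_B|n'\rangle .$$
Hence $q|\nabla s|^2\le Cf$, and we integrate.

(b) The $L^1$ Poincaré inequality gives $|\mathbb E\varphi_iG|\le C\,\mathbb E|\nabla_iG|$. Therefore $|\mathbb E\varphi G|\le CN^{-1/2}\mathbb E|\nabla G|$. Take $G=\varphi F^2$ and use $|\nabla\varphi|\le CN^{-1/2}$:
$$\|\varphi F\|_q^2\le CN^{-1}\|F\|_q^2+CN^{-1/2}\|\varphi F\|_q\|\nabla F\|_q .$$
This proves the bound. It applies to $\kappa-1$ because $\mathbb E_i[w_iK_i]=\int K_i\,dn_i=1$.

(c) Let $\bar n(t_i)$ be the mean of $\nu$ tilted by $e^{t_i\cdot n_i}$. As $q$ is affine in each site,
$$\log\mathbb Ee^{t\cdot n}=\sum_i\log\int e^{t_i\cdot n_i}\nu\,dn_i+u(\bar n(t_1),\dots,\bar n(t_N)).$$
The first two derivatives of $\bar n$ are bounded, so the Hessian of the right side has norm at most $C$ everywhere. Thus $t\cdot n$ is subgaussian with variance parameter $C|t|^2$. ∎

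Write $h=vv^\dagger$ with $v=2^{N/2}\langle n|\Psi\rangle/\sqrt q$, defined up to a phase. For a function $G$ on $\mathbb C^d$, let $G'$ be its real derivative, and write $T:\partial\bar\partial G=\sum_{ab}T_{ab}\partial_a\bar\partial_bG$.

**Lemma 10 (Derivative).** *At each record there are vectors $v_i$ such that every phase-invariant $C^2$ function $G$ satisfies $|\nabla_iG(v)|\le C|G'||v_i|$ and*
$$L\,G(v)=\tau:\partial\bar\partial G-\tfrac\kappa2\,G'[v],\qquad\tau=\frac1N\sum_iw_i\,v_iv_i^\dagger .\tag{A2}$$

*Proof.* Use the local coordinate $\zeta$ with $\langle n_i(\zeta)|\propto\langle n_i|+\zeta\langle n_i^\perp|$. At $\zeta=0$ we have $\Delta_i=\partial_\zeta\partial_{\bar\zeta}$. For some $a,b\in\mathbb C$,
$$\log\frac{(1+|\zeta|^2)\,q(\zeta)}{q(0)}=2\,\mathrm{Re}(a\zeta+b\zeta^2)+K_i|\zeta|^2+O(|\zeta|^3).$$
With a suitable choice of phase we therefore have, for some vector $\tilde v$,
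$$v(\zeta)=(v+\zeta\tilde v)\exp\big(-a\zeta-b\zeta^2-\tfrac12K_i|\zeta|^2+O(|\zeta|^3)\big).$$
At zero, $\partial_\zeta v=\tilde v-av=:v_i$, $\partial_{\bar\zeta}v=0$ and $\partial_\zeta\partial_{\bar\zeta}v=-K_iv/2$. The chain rule gives the gradient bound and
$$\Delta_iG(v)=v_iv_i^\dagger:\partial\bar\partial G-\tfrac12K_iG'[v].$$
Applied to the entries of $vv^\dagger$, this reads $(\Delta_i+K_i)h=v_iv_i^\dagger$. Sum with the weights $w_i/N$. ∎

## Appendix B: Proof of Lemma 5

Take $\varepsilon=0.005$ in Lemma 8. Fix a unit vector $\xi$ and put $\rho=\langle\xi|\Psi-\omega|\xi\rangle$, a Hermitian operator on $B$.

Let $x_i^a$ be commuting variables with $x_i^ax_i^b=0$ for all $a,b$. Define the Wick products (compare [18]) by
$$\Pi(x)/q(x)=\sum_Px^PW_P .$$
Each $W_P$ is Hermitian and acts on the support of $P$. Put $a_P=\mathrm{Tr}[\rho W_P]$. We bound both distances in terms of these numbers.

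*Lower bound on $\delta_S$.* Let $y$ be a second family of such variables. The Pauli multiplication rule gives
$$\sum_{P,P'}x^Py^{P'}\mathrm{Tr}[\gamma W_PW_{P'}]=\exp\Big(\sum_ix_i\cdot y_i+u(x+y+\mathrm i\,x\times y)-u(x)-u(y)\Big).$$
Every monomial in the exponent contains both an $x$ and a $y$.

Fix $P$. For $X\subseteq\mathrm{supp}\,P$, let $t(X)$ be the total absolute coefficient of the monomials in the exponent whose $x$-part is $x^{P|_X}$. Each component of $x+y+\mathrm i\,x\times y$ has four terms, so (A1) gives $\sum_{X\ni i}t(X)\le1+\varepsilon$. Hence
$$\sum_{P'}|\mathrm{Tr}[\gamma W_PW_{P'}]|\le\sum_{\text{partitions of supp}\,P}\ \prod_{\text{blocks }X}t(X)\le(1+\varepsilon)^{|P|}.$$

Now take
$$O=\sum_{\mathrm{supp}\,P\subseteq S}(1+\varepsilon)^{-|P|}a_PW_P,\qquad Z_S=\sum_{\mathrm{supp}\,P\subseteq S}(1+\varepsilon)^{-|P|}a_P^2 .$$
The row bound gives $\mathrm{Tr}[\gamma O^2]\le Z_S$, while $\mathrm{Tr}[\rho O]=Z_S$. Testing with $|\xi\rangle\langle\xi|\otimes O$ shows $Z_S\le\delta_S^2$.

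A random $S$ of size $\lceil0.45N\rceil$ contains a given set of size $w\le0.26N$ with probability at least
$$\prod_{j=0}^{w-1}\frac{0.45-j/N}{1-j/N}\ge\Big(0.45\cdot\frac{0.19}{0.74}\Big)^{w/2}\ge0.339^w .$$
Here we used that the logarithm of the factors is concave and decreasing in $j$. Therefore
$$\sum_{|P|\le0.26N}\Big(\frac{0.339}{1+\varepsilon}\Big)^{|P|}a_P^2\le\delta^2.\tag{B1}$$

*Upper bound on $\hat\delta_{0.26}$.* Let $q_X$ be $q$ with $n_i=0$ for all $i\in X$, and let $a_X=\sum_{\mathrm{supp}\,P=X}a_Pn^P$. Comparing coefficients in $\mathrm{Tr}[\rho\Pi(x)]=q(x)\sum_Pa_Px^P$ gives
$$\langle\xi|h-s|\xi\rangle=\sum_XF_X,\qquad F_X=a_Xq_X/q .$$
The function $qF_X$ is odd in each $n_i$ with $i\in X$. So $F_X$ is orthogonal to all functions of degree less than $|X|$, and only $|X|\le0.26N$ matters.

For two sets,
$$\mathbb E[F_XF_{X'}]=\int a_Xa_{X'}\,q_{X\cup X'}\exp\Big(-\sum_{m\text{ meets }X\text{ and }X'}u_m\,m\Big)\,\nu^{\otimes N}.$$
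Expand the exponential. A term with monomials $m_1,\dots,m_j$ vanishes by oddness unless they cover $X\triangle X'$. Otherwise its absolute value is at most $\|a_X\|\|a_{X'}\|\prod_r|u_{m_r}|/j!$, with norms in $L^2(\nu^{\otimes N})$.

Given $X$ and the monomials, at most $\prod_r2^{\deg m_r}$ sets $X'$ are possible. Thus $|\mathbb E[F_XF_{X'}]|\le\|a_X\|\|a_{X'}\|T_{XX'}$, where $T$ is symmetric and $\sum_{X'}T_{XX'}\le e^{\varepsilon|X|}$. Consequently
$$\Big\|\sum_{|X|\le0.26N}F_X\Big\|_q^2\le\sum_{|X|\le0.26N}e^{\varepsilon|X|}\|a_X\|^2=\sum_{|P|\le0.26N}(e^\varepsilon/3)^{|P|}a_P^2 .$$
Since $e^\varepsilon/3<0.339/(1+\varepsilon)$, this is at most $\delta^2$ by (B1). Maximizing over $\xi$ completes the proof. ∎

## Appendix C: Proof of Lemma 6

Fix $\xi$, and let $h,s,\tau$ denote the corresponding scalar functions. Define $\eta>0$ by $\alpha=\alpha_*(1+5\eta)$. We take $\varepsilon$ small in terms of $\eta$ and $\nu$.

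Let $\pi_i$ be the orthogonal projection, for $\|\cdot\|_q$, onto the functions $F$ such that $qF$ is affine in $n_i$. It fixes $1$, $h$ and $s$. Define
$$T_i=-w_i(2\Delta_i+K_i),\qquad Y_i=\pi_iT_i\pi_i+c^{-1}(1-\pi_i),\qquad Y=\frac1N\sum_iY_i .$$
With the other sites fixed, $\pi_i$ has rank four and $T_i$ is symmetric. So $Y_i$ is self-adjoint and $\|Y_i\|\le C$. The operator $Y$ replaces the number $y$ of the main text.

Multiplication by $\sqrt q$ is a unitary map onto $L^2(\nu^{\otimes N})$, which we call the *flat picture*. There $Y_i$ acts on site $i$ as an operator $y(b_i)$, where $y(b)$ is Lipschitz in operator norm for $|b|\le1/2$. The same is true of $\pi_i$ and of $r_i=(1-\pi_i)T_i\pi_i$.

*Step 1: One site.* For $F=(p_0+p\cdot n_i)/(1+b_i\cdot n_i)$ we claim
$$\mathbb E_i[FY_iF]=-\int F(2\Delta_i+K_i)F\,dn_i=\frac{|p|^2-p_0^2}{1-|b_i|^2}.\tag{C1}$$
If $p_0=|p|>0$, then $\Delta_i\log(p_0+p\cdot n_i)=-1$ away from the zero. Hence $F\Delta_iF=|\nabla_iF|^2-K_iF^2$, and the integral vanishes after integration by parts. A quadratic form that vanishes on this cone is a multiple of $|p|^2-p_0^2$. The value $-1$ at $F=1$ fixes the multiple.

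In particular, $y(0)$ equals $-1$ on constants. On linear functions its eigenvalues are those of $\Sigma^{-1}$, and on the remaining functions it equals $1/c$. So $y(0)\ge1/c$ on the complement of the constants.

*Step 2: Odd moments vanish.* We claim
$$|\mathbb E[h\,Y^jh]|\le C\|h\|_q^2/N\qquad(j=1,3,5).\tag{C2}$$
Expand $Y^j$. Tuples with a repeated site contribute at most $C\|h\|_q^2/N$. For a tuple of distinct sites, forming a set $I$, put $J_I=\sum_{i\ne i'\in I}J_{ii'}$ and fix the record outside $I$. Let $b_i^0$ be $b_i$ at $n_I=0$, and set
$$q^0=q|_{n_I=0}\prod_{i\in I}(1+b_i^0\cdot n_i).$$
Then $\log(q/q^0)$ consists of the monomials of $u$ that meet $I$ in at least two sites. Hence $|\log(q/q^0)|\le J_I$. Also $\|y(b_i)-y(b_i^0)\|\le CJ_I$.

In the flat picture, replace $\sqrt q\,h$ by $qh/\sqrt{q^0}$ and each $y(b_i)$ by $y(b_i^0)$. After integration over the remaining sites, this changes the term by at most $CJ_I\|h\|_q^2$. The average of $J_I$ over tuples is at most $C/N$.

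It remains to show that the replaced term is zero. Since $\Psi$ is pure and the fixed sites are projected onto pure states, $qh=\langle\phi|\Pi_I|\phi\rangle$ for some vector $\phi$ on $I$. By (C1), the replaced term is a multiple of
$$\langle\phi\otimes\phi|\bigotimes_{i\in I}\Big(\sum_a\sigma_i^a\otimes\sigma_i^a-1\Big)|\phi\otimes\phi\rangle .$$
Each factor is $-4$ times a singlet projector. A product of an odd number of singlets is antisymmetric under exchange of the two copies, so it is orthogonal to $\phi\otimes\phi$. This proves (C2).

*Step 3: Low spectrum means low degree.* Let $Q$ be the spectral projection of $Y$ onto $(-\infty,\eta]$. We claim
$$\|Q(h-s)\|_q\le C\hat\delta_\alpha+C\|h-s\|_q/N.\tag{C3}$$
Work in the flat picture. Let $e_i$ project site $i$ onto the constants, and put $\mathcal N=\frac1N\sum_i(1-e_i)$. Write $Y=Y^0+V$, where $Y^0$ has all $b_i=0$. By Step 1 and the bounds on $b_i$,
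$$[Y^0,\mathcal N]=0,\qquad Y^0\ge\mathcal N/\alpha_*-1,\qquad\|V\|\le C\varepsilon\le\eta .$$
For $j\ne i$, setting $n_j=0$ in $b_i$ shows $\|[e_j,y(b_i)]\|\le CJ_{ij}$. Therefore $\|[\mathcal N,Y]\|\le C/N$.

Choose a smooth, compactly supported function $f$ with $0\le f\le1$ that equals $0$ below $\alpha_*(1+3\eta)$ and $1$ on $[\alpha_*(1+4\eta),1]$. Writing $f$ as a Fourier integral gives $\|[f(\mathcal N),Y]\|\le C/N$.

Let $Q'$ project onto $\mathcal N\ge\alpha_*(1+3\eta)$, so that $Q'YQ'\ge2\eta Q'$. The operator $Z=f(\mathcal N)Q$ maps the range of $Q$ into that of $Q'$, and
$$(Q'YQ')Z-Z(QYQ)=Q'[Y,f(\mathcal N)]Q=:E .$$
On these ranges the two spectra are separated by $\eta$. So $Z=\int_0^\infty e^{-tQ'YQ'}Ee^{tQYQ}\,dt$ has norm at most $C/N$.

Return to the original picture, and let $G$ be a unit vector in the range of $Q$. We have shown that $\sqrt q\,G$ is within $C/N$, in $L^2(\nu^{\otimes N})$, of $G_1=(1-f(\mathcal N))\sqrt q\,G$. This function has degree at most $\alpha_*(1+4\eta)N$.

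Let $U$ be the Taylor polynomial of $e^{-u/2}$ of degree $\lfloor\alpha_*\eta N\rfloor$. Since $\|e^{-u/2}\|_*\le e^{\varepsilon N/2}$, for small $\varepsilon$ we have, pointwise,
$$|U\sqrt q-1|\le e^{\varepsilon N}4^{-\alpha_*\eta N}\le C/N .$$
So $G_1U$ has degree at most $\alpha N$, and $\|G-G_1U\|_q\le C/N$. Testing $h-s$ against $G$ proves (C3).

*Step 4: The equilibrium part sits at $-1$.* Put $\varphi_i=(Y_i+1)1=1-\pi_i(w_iK_i)$. This is a smooth function of $(n_i,b_i)$, and $\mathbb E_i\varphi_i=0$ because $\mathbb E_i\pi_i=\mathbb E_i$. We have
$$(Y_i+1)s=\varphi_is+(Y_i+1-\varphi_i)(s-\mathbb E_is),$$
and $\|s-\mathbb E_is\|_q\le C\|\nabla_is\|_q$. Averaging over $i$ and using Lemma 9(a) and (b) gives
$$\|(Y+1)s\|_q\le C\sqrt{\Lambda/N}.\tag{C4}$$

*Step 5: The rest sits at $+1$.* Put $\varrho=\hat\delta_\alpha+\sqrt{\Lambda/N}$. By (C2) with $j=1$,
$$\eta\|(1-Q)h\|_q^2\le C\|Qh\|_q^2+C\|h\|_q^2/N .$$
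By (C3), Lemma 9(a) and (2), we have $\|Qh\|_q\le C\sqrt\Lambda+C\|h\|_q/N$. For large $N$ these inequalities give $\|h\|_q\le C\sqrt\Lambda$, which is the first claim of the lemma. Hence $\|Q(h-s)\|_q\le C\varrho$.

Let $F=(Y^2-1)h$. The polynomial $y(y^2-1)^2$ is odd, so (C2) gives $|\mathbb E[F\,YF]|\le C\Lambda/N$. By (C4),
$$\|QF\|_q\le\|(Y^2-1)s\|_q+C\|Q(h-s)\|_q\le C\varrho .$$
It follows that $\eta\|(1-Q)F\|_q^2\le C\varrho^2$.

On the range of $1-Q$ we have $Y+1\ge1$. So both $(1-Q)(1-Y)h$ and $(1-Q)s$ have norm at most $C\varrho$. On the range of $Q$ we use the identity $(1-Y)h-2s=(1-Y)(h-s)-(Y+1)s$. Together,
$$\|(1-Y)h-2s\|_q\le C\varrho.\tag{C5}$$

*Step 6: Back to $\tau$.* Since $\pi_ih=h$, we have $T_ih=Y_ih+r_ih$. For $i\ne j$,
$$\mathbb E[(r_ih)(r_jh)]=\mathbb E[(r_ih)\,(1-\pi_i)r_jh]=\mathbb E[(r_ih)\,[r_j,\pi_i]h].$$
In the flat picture, $r_j$ and $\pi_i$ commute once we set $n_i=0$ in $b_j$ and $n_j=0$ in $b_i$. So $\|[r_j,\pi_i]\|\le CJ_{ij}$, and $\|\sum_ir_ih\|_q^2\le CN\Lambda$.

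As $\frac1N\sum_iT_ih=\kappa h-2\tau$, we obtain
$$2\tau=(1-Y)h+(\kappa-1)h-\frac1N\sum_ir_ih .$$
By Lemma 9(b) and the bound just proved, the last two terms have $L^1$ norm at most $C\sqrt{\Lambda/N}$. With (C5), this gives $\mathbb E|\tau-s|\le C\varrho$. ∎

## Appendix D: Proof of Lemma 7

Let $\Phi:\mathbb C^d\to\mathbb R$ be phase-invariant with a 1-Lipschitz gradient, so that $|\Phi'(x)|\le|x|$. Put $\lambda=(\Lambda/N)^{1/4}$.

*Step 1: Stein's method.* We show that every $C^1$ function $\chi$ of the record with $|\chi|\le1$ satisfies
$$\big|\mathbb E\,\chi\,[\Phi(v)-\mathbb E_g\Phi(s^{1/2}g)]\big|\le C\Big(\mathbb E\|\tau-s\|+\lambda+\frac{\sup|\nabla\chi|}{\sqrt N}\Big).\tag{D1}$$
After convolution with a narrow radial bump, we may assume that $\Phi$ is smooth. Put $R=(s+\lambda)^{1/2}$. Then $Rg$ has the law of $s^{1/2}g+\sqrt\lambda\,g'$ with $g'$ an independent copy of $g$, so replacing $s^{1/2}$ by $R$ costs at most $C\lambda$. Also $|\nabla R|\le|\nabla s|/(2\sqrt\lambda)$ in Hilbert–Schmidt norm.

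Integrating the Ornstein–Uhlenbeck semigroup over time gives the phase-invariant function
$$G(x,R)=\int_0^1\mathbb E_g\big[\Phi(\sqrt t\,x+\sqrt{1-t}\,Rg)-\Phi(Rg)\big]\frac{dt}t .$$
With derivatives taken in $x$, it solves
$$R^2:\partial\bar\partial G-\tfrac12G'[x]=\mathbb E_g\Phi(Rg)-\Phi(x).\tag{D2}$$
Differentiating under the integral gives $|G''|+|\partial_RG'|\le C$ and $|G'|\le C(|x|+\|R\|)$.

On the $i$-th sphere consider the vector field $\chi\nabla_iG(v,R)$, where the gradient acts on $v$ only. Its divergence, multiplied by $w_i$, has expectation zero. Average over $i$ and use Lemma 10:
$$\big|\mathbb E\,\chi\,(\tau:\partial\bar\partial G-\tfrac\kappa2G'[v])\big|\le\frac CN\sum_i\mathbb E\,|v_i|\big(|\nabla_i\chi|(|v|+\|R\|)+|\nabla_iR|\big).$$
We have $\mathbb E|v|^2=\mathbb E\,\mathrm{Tr}\,s=1$. By (A2),
$$\frac1N\sum_i\mathbb E|v_i|^2\le C\,\mathbb E\,\mathrm{Tr}\,\tau=C\,\mathbb E[\kappa\,\mathrm{Tr}\,h]\le C .$$
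By Cauchy–Schwarz and Lemma 9(a), the preceding bound is therefore at most $CN^{-1/2}(\sup|\nabla\chi|+\sqrt{\Lambda/\lambda})$.

Replacing $\tau$ by $R^2$ costs $C(\mathbb E\|\tau-s\|+\lambda)$. Replacing $\kappa$ by $1$ costs
$$C\|\kappa-1\|_q\,\|\mathrm{Tr}\,h+\mathrm{Tr}\,s+1\|_q\le C\sqrt{\Lambda/N}.$$
Now (D2) gives (D1).

*Step 2: Individual bases.* Assume also that $\Phi$ is homogeneous of degree two. For the product basis with axes $n$, put
$$\mathcal D(n)=\sum_z\big[\Phi(\langle z|\Psi\rangle)-\mathbb E_g\Phi(\omega_z^{1/2}g)\big].$$
This function is even in each $n_i$. If $\chi$ is too, homogeneity shows that the left side of (D1) equals $|\mathbb E_{\rm axes}[\chi\mathcal D]|$. We claim
$$\sup|\nabla\mathcal D|\le C\Lambda^{1/4}.\tag{D3}$$

A motion of the axes with unit speed is generated by an operator $O=\sum_it_i\cdot\sigma_i$ with $|t|\le1$. The function $\mathcal F(x)=\sum_z\Phi(\langle z|x\rangle)$, defined on vectors of $AB$, is phase-invariant and has $|\mathcal F'(x)|\le|x|$. Its rate of change is thus at most $|x|\,|(O-\mu)x|$, for any real $\mu$.

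The two parts of $\mathcal D$ are $\mathcal F(|\Psi\rangle)$ and the mean of $\mathcal F$ on a Gaussian vector with covariance $\omega$. It therefore suffices to show $\mathrm{Tr}[\rho(O-\mu)^2]\le C\sqrt\Lambda$ for $\rho=\Psi$ and $\rho=\omega$.

Put $\hat O=\sum_it_i\cdot\Sigma^{-1}n_i$ and $\mu=\mathbb E\hat O$. Since $\nu$ is even,
$$\int\hat O\,\Pi\,\nu^{\otimes N}=O,\qquad\int\hat O^2\,\Pi\,\nu^{\otimes N}=O^2+\sum_it_i\cdot(\Sigma^{-1}-1)t_i\ge O^2 .$$
Hence $\mathrm{Tr}[\Psi(O-\mu)^2]\le\mathbb E[(\hat O-\mu)^2\,\mathrm{Tr}\,h]\le C\sqrt\Lambda$, by Cauchy–Schwarz and Lemma 9(c). The same holds for $\omega$, with $s$ in place of $h$. This proves (D3).

Take $\chi=\tanh(\mathcal D/\lambda)$. Then $|\mathcal D|\le\chi\mathcal D+\lambda$ and $\sup|\nabla\chi|/\sqrt N\le CN^{-1/4}\le C\lambda$. So (D1) yields
$$\mathbb E_{\rm axes}|\mathcal D|\le C(\mathbb E\|\tau-s\|+\lambda).\tag{D4}$$

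*Step 3: Moments.* For Hermitian $O$ on $k$ copies with $\|O\|\le1$, let
$$\Phi(x)=\langle x^{\otimes k}|O|x^{\otimes k}\rangle/|x|^{2k-2}.$$
It is phase-invariant and homogeneous of degree two, and its gradient is $Ck^2$-Lipschitz. For this choice $\mathcal D=\mathrm{Tr}[O(M^{(k)}_\Psi-M^{(k)}_{\rm Scr})]$.

The symmetric subspace has dimension $d_k\le(k+1)^{d-1}$. Apply (D4) to the $d_k^2$ elements of a Hermitian orthonormal operator basis on it, and use $\|\cdot\|_1\le\sqrt{d_k}\,\|\cdot\|_2$. The resulting factor is $Ck^2d_k^{5/2}\le Ck^{3d}$. ∎

## Appendix E: Proofs of Corollary 3 and Proposition 4

Choose the Pauli axes along the eigenvectors of $\Sigma$. The monomials $n^P$ are then orthogonal in $L^2(\nu^{\otimes N})$. Their squared norms sum to one over the strings with a given support, because $\mathrm{Tr}\,\Sigma=1$. Since $q\ge e^{-\varepsilon N}$,
$$\hat\delta_\alpha^2\le e^{\varepsilon N}\sum_{|P|\le\alpha N}\|n^P\|^2\sum_{P_A}\big(\mathrm{Tr}[(\Psi-\omega)P_A\otimes P]\big)^2,\tag{E1}$$
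where $P_A$ runs over the Pauli strings on $A$. For $H=0$ the prefactor is $1$.

*Proof of Corollary 3.* For a pure state evolving under a Hamiltonian with non-degenerate gaps, the time average of $|\mathrm{Tr}[(\Psi(t)-\omega)O]|^2$ is at most $\|O\|^2\,\mathrm{Tr}\,\omega^2$ [19]. Moreover,
$$\mathrm{Tr}\,\omega^2\le\|\gamma\|\Lambda\le C\Lambda\,e^{2|\beta|N}2^{-N}.$$
Fix $\alpha\in(\alpha_*,1/2)$. By (E1), the time average of $\hat\delta_\alpha^2$ is at most
$$C\Lambda\,e^{(\varepsilon+2|\beta|)N}\,2^{-N}\sum_{w\le\alpha N}\binom Nw .$$
For small $\varepsilon$ and $\beta$ this is at most $C\Lambda/N$. Apply Theorem 2, noting that the claim is trivial if $\Lambda>N$. ∎

*Proof of Proposition 4.* Write $|\Psi\rangle=|0\rangle|\Psi_0\rangle+|1\rangle|\Psi_1\rangle$. We use the witness
$$\mathcal W=\langle01|M^{(2)}_\Psi|01\rangle=\sum_z\frac{|\Psi_0(z)|^2|\Psi_1(z)|^2}{|\Psi_0(z)|^2+|\Psi_1(z)|^2},$$
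whose Haar value is $1/6$.

Both examples are built from a fixed number of independent Haar-random vectors of dimension exponential in $N$. By Lévy's lemma [20], an $O(1)$-Lipschitz function of them deviates from its mean by $1/N$ only with doubly exponentially small probability. This permits union bounds over all subsets $S$, and over a net of product bases with $e^{O(N\log N)}$ elements. So $\mathcal W$ is within $o(1)$ of its mean in all product bases at once, and it suffices to compute means.

(a) Split $B$ into halves, and take $|\Psi_a\rangle=|\phi_a\rangle|\phi_a'\rangle/\sqrt2$ with four independent Haar-random factors. The mean square of $\mathrm{Tr}[(\Psi-\omega)P_A\otimes P]$ is $O(2^{-N})$ if $P$ meets both halves, and $O(2^{-N/2})$ otherwise. By (E1), the mean of $\hat\delta_\alpha^2$ is at most
$$C2^{-N}\sum_{w\le\alpha N}\binom Nw+C2^{-N/2}\sum_{w\le\alpha N}\binom{N/2}w ,$$
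which tends to zero for $\alpha<1/4$.

Let $X,X',Y,Y'$ be independent unit exponential variables. The mean of $\mathcal W$ tends to
$$\frac12\,\mathrm E\,\frac{XX'YY'}{XX'+YY'}<\frac12\,\mathrm E\,\frac{XY}{X+Y}=\frac16 .$$
This is Jensen's inequality over $X',Y'$ for the concave function $xy/(x+y)$. It is strict because $X'/Y'$ is not constant.

(b) Fix a prime $r$, and label the qubits of $B$ evenly by the points $x\in\mathbb F_r^3$. For $j\in\mathbb F_r^2$, partition them into $r$ blocks by the value of $x_3+j_1x_1+j_2x_2$. Let $\phi_{aj}$ be a product of Haar-random states on these blocks, all independent, and put
$$|\Psi_a\rangle=\frac1{\sqrt2\,r}\sum_j|\phi_{aj}\rangle .$$
The norm of $|\Psi\rangle$ tends to one as $N\to\infty$, so normalizing it changes the estimates by $o(1)$.

Let $|S|\le\theta N$. For distinct labels, the mean squared Hilbert–Schmidt norm of $\mathrm{Tr}_{B\setminus S}|\phi_{aj}\rangle\langle\phi_{a'j'}|$ is $2^{|S|-N}$. Its mean trace norm is therefore at most $2^{|S|-N/2}=o(1)$.

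The partitions are pairwise independent, so Bessel's inequality for the indicator of $S$ gives
$$\sum_j\frac1r\sum_{\text{blocks }X\text{ of }j}\Big(\frac{|S\cap X|}{|X|}-\frac{|S|}N\Big)^2\le1 .$$
Hence, for all but $O_\theta(r)$ of the $r^2$ labels $j$, the set $S$ occupies at most a fraction $(\theta+\frac12)/2<\frac12$ of every block. For these labels the same second-moment estimate, applied block by block, shows that $\phi_{aj}$ is within $o(1)$ of maximally mixed on $S$. Thus, for all such $S$ at once,
$$D(\Psi_{A\cup S},\omega_{A\cup S})\le O_\theta(1/r)+o(1).$$

On the other hand, $\mathcal W\le\frac12\sum_z|\Psi_0(z)||\Psi_1(z)|$, and the mean of $2^{N/2}|\phi_{aj}(z)|$ tends to $(\sqrt\pi/2)^r$. By the triangle inequality, the mean of $\mathcal W$ is at most $\frac14r^2(\pi/4)^r+o(1)$. Letting $r\to\infty$ slowly enough with $N$ makes both $\mathcal W$ and the trace distances tend to zero. ∎
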